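# Two-sided inertial projection and contraction methods with optimal complexity for star-monotone variational inequalities and applications

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the dimension-free first-order complexity of variational inequalities whose operator is Lipschitz continuous and star-monotone on a Hilbert space, in terms of the modulus of continuity of its derivative. Without constraints, star-monotonicity is the Minty condition, for which the classical bound is $O(\varepsilon^{-2})$ evaluations to reach residual $\varepsilon$. We introduce a projection and contraction method that averages the cuts obtained at a forward and a backward inertial point. It needs $o(\varepsilon^{-2})$ evaluations if the derivative is uniformly continuous, and $O(\varepsilon^{-3/2})$ if the derivative is Lipschitz continuous. It uses neither derivatives nor smoothness constants. For every modulus and all sufficiently small $\varepsilon$, we prove a matching lower bound for randomized methods, already for unconstrained minimax problems. For deterministic methods and general operators, bounds on all higher derivatives do not lower the exponent $3/2$.

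**KEYWORDS** Variational inequality problem; projection and contraction method; inertial method; Minty condition; oracle complexity

**MATHEMATICS SUBJECT CLASSIFICATIONS** 47J20; 65K15; 68Q25; 90C47

## 1. Introduction

Consider a real Hilbert space $\mathcal H$, a nonempty closed convex set $C\subset\mathcal H$ and a mapping $M:\mathcal H\to\mathcal H$. We study the problem

$$\text{find }x^*\in C\text{ such that }\langle Mx^*,x-x^*\rangle\ge0\quad\forall x\in C,\tag{VIP}$$

and write $\mathrm{VI}(C,M)$ for its solution set.

The extragradient method of Korpelevich [1] and the projection and contraction method (PCM) of He [2] do not need the full strength of monotonicity. Their contraction estimates rest on the *Minty condition*: some $x^*\in C$ satisfies $\langle My,y-x^*\rangle\ge0$ for all $y\in C$. Each evaluation of $M$ on $C$ then supplies a half-space containing $x^*$, onto which the iterate can be projected; see also Solodov and Svaiter [3].

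Many inertial versions of the PCM have been proposed in order to accelerate it, for example by Dong et al. [4]. Tan, Li and Cho [5] combined inertia, anchoring and an Armijo-like rule, and proved strong convergence for pseudomonotone operators that are uniformly continuous and sequentially weakly continuous. Their contraction estimates again use only the Minty condition. The inertial term enters their proofs as a perturbation, and the evidence for acceleration is numerical. This leads to the question studied here: *can inertial steps provably accelerate the PCM under such a condition, and by how much?*

For Lipschitz monotone operators, anchored methods reach residual $\varepsilon$ in $O(\varepsilon^{-1})$ evaluations [6–8]. Under the Minty condition, Dang and Lan [9] obtained $O(\varepsilon^{-2})$. Faster rates are known for smoother operators, but the methods use Jacobians, approximate Jacobians or higher derivatives [10–12]. To our knowledge, no better dimension-free bound was available under the Minty condition for methods using only values of $M$. In nonconvex minimization, Carmon et al. [13] passed the analogous barrier by following directions of negative curvature to decrease the objective. A variational inequality has no objective to decrease.

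We work with *star-monotone* operators, defined by (C1) below. For $C=\mathcal H$ this is exactly the Minty condition. Let $L$ be a Lipschitz constant of $M$, and let $D$ bound the initial distance to $x^*$. Let $\omega\le L$ be a modulus of continuity of $M'$, and define $\rho_\varepsilon$ by $\rho_\varepsilon\omega(\rho_\varepsilon)=\varepsilon$. We prove the following.

(i) A PCM with two-sided inertial steps reaches residual $\varepsilon$ in
$$O\Big(\frac{LD}{\varepsilon}+\frac{LD^2}{\varepsilon\rho_\varepsilon}\Big)$$
evaluations and projections, plus a start-up cost independent of $\varepsilon$. It does not need $L$, $D$ or $\omega$ (Theorem 3.1). For a Lipschitz derivative the bound is $O(\varepsilon^{-3/2})$.

(ii) For every modulus and all sufficiently small $\varepsilon$, this bound is optimal up to an absolute constant. The lower bound holds for randomized methods on unconstrained minimax problems of large dimension (Theorem 4.1).

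(iii) Deterministic methods need $\Omega(\varepsilon^{-3/2})$ evaluations even if the derivatives of $M$ of every order are bounded independently of $\varepsilon$ (Theorem 4.2).

(iv) If the Minty inequality is assumed only on $C$, and $C$ is accessed through projections, deterministic methods need $\Omega(\varepsilon^{-2})$ oracle calls even for affine $M$ (Proposition 4.1).

The idea behind (i) is as follows. An anchored iteration is fast unless monotonicity fails along one of its steps. In that case we extrapolate along the step in both directions, to $y+h$ and $y-h$, and average the two Minty inequalities. The linear part of $M$ cancels from the normal vector of the averaged cut, while the failure of monotonicity remains in its offset. The cut is therefore deep.

Section 2 fixes the terminology. Section 3 contains the algorithm and its analysis, and Section 4 the lower bounds. Section 5 treats minimax problems, and Section 6 concludes.

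## 2. Preliminaries

We write $P_C$ for the metric projection and $N_C(y)$ for the normal cone at $y\in C$. The mapping $P_C$ is nonexpansive, $N_C$ is monotone, and $y=P_Cx$ if and only if $x-y\in N_C(y)$. For a closed convex set $T$ and $z\in T$,

$$\|P_Tx-z\|^2\le\|x-z\|^2-\operatorname{dist}(x,T)^2.\tag{1}$$

The notation $A\lesssim B$ means that $A$ is at most an absolute constant times $B$.

We use the following terms.

1. An *$\varepsilon$-solution* is a point $y\in C$ with $\operatorname{dist}(0,My+N_C(y))\le\varepsilon$. For $C=\mathcal H$ this means $\|My\|\le\varepsilon$.
2. A *Minty point* is a point $x^*$ with $\langle Mz,z-x^*\rangle\ge0$ for all $z\in\mathcal H$. If $M$ is continuous, then $Mx^*=0$.
3. A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing. It is continuous, so $\rho\,\omega(\rho)=\varepsilon$ has a unique root $\rho_\varepsilon$. If $\omega\le L$, then $\rho_\varepsilon\ge\varepsilon/L$.
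4. The *saddle operator* of a function $\Phi(\xi,\eta)$ is $(\nabla_\xi\Phi,-\nabla_\eta\Phi)$.
5. A *deterministic method* chooses each query point, and its output, as a measurable function of the earlier oracle answers. A *randomized method* may also use an independent random seed. No linear span condition is imposed.

The next lemma is the standard resisting-oracle argument [14, 15].

**Lemma 2.1:** *Let $\{0\}=E_0\subset\dots\subset E_n\subset E_{n+1}=\mathbb R^d$ be subspaces. Let $\mathcal F$ be a family of mappings of $\mathbb R^d$ with $F(E_i)\subset E_{i+1}$ for $F\in\mathcal F$ and $0\le i\le n$. For every deterministic method on $\ell^2$, there is a linear isometry $U:\mathbb R^d\to\ell^2$ such that every point $x$ produced after at most $n$ calls to the mappings $UFU^*$ satisfies $U^*x\in E_n$.*

**Proof:** Let $x_i$ be the point produced after $i$ calls, and suppose that $U$ has been defined on $E_i$. Extend it isometrically to $E_{i+1}$ so that $U(E_{i+1}\cap E_i^\perp)$ is orthogonal to $x_0,\dots,x_i$. All later extensions obey the same rule. Hence $U^*x_i$ is already determined and lies in $E_i$. The answer $UFU^*x_i\in UE_{i+1}$ is then determined as well. ■

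## 3. Main results

We impose the following conditions.

**(C1)** $M$ is *star-monotone*: there is $x^*\in\mathrm{VI}(C,M)$ with $\langle Mz-Mx^*,z-x^*\rangle\ge0$ for all $z\in\mathcal H$.

**(C2)** $M$ is $L$-Lipschitz continuous on $\mathcal H$.

**(C3)** $\omega\le L$ is a modulus. For every $y\in\mathcal H$ and $t>0$, there is a bounded linear operator $J$ such that $M-J$ is $\omega(t)$-Lipschitz continuous on the closed ball $B(y,t)$.

Condition (C1) holds for solvable monotone problems. It also holds whenever $C$ contains a Minty point, for instance if $M$ is pseudomonotone on $\mathcal H$ and has a zero in $C$.

Condition (C3) always holds with $\omega\equiv L$ and $J=0$. If $\|M'(x)-M'(y)\|\le\omega_0(\|x-y\|)$ for a modulus $\omega_0$, it holds with $\omega=\min\{\omega_0,L\}$, by taking $J=M'(y)$ or $J=0$.

### 3.1. The two-sided inertial projection and contraction algorithm

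For $y\in C$, $w\in My+N_C(y)$ and $h\in\mathcal H$, put

$$c=w-My+\tfrac12\big(M(y+h)+M(y-h)\big),\qquad\theta=\tfrac12\langle M(y+h)-M(y-h),h\rangle,\tag{2}$$

and define

$$T(y,w,h)=\{z\in\mathcal H:\langle c,z-y\rangle\le\theta\}.$$

---

**Algorithm 3.1** The two-sided inertial projection and contraction algorithm

**Initialization:** Choose $\varepsilon>0$, $\gamma_0>0$ and $x_0\in\mathcal H$. Put $(x,\rho,\gamma)=(x_0,\gamma_0\varepsilon,\gamma_0)$.

**Iterative Steps:**

**Step 0.** Open a new *epoch* with $y_0=x$, $w_0=0$ and $k=1$.

**Step 1.** Compute
$$u_k=\tfrac1kx+\tfrac{k-1}ky_{k-1},\qquad z_k=u_k-\tfrac{k-1}k\gamma w_{k-1},$$
$$y_k=P_C(u_k-\gamma Mz_k),\qquad w_k=\gamma^{-1}(u_k-y_k)-Mz_k+My_k.$$
If $\|w_k\|\le\varepsilon$, return $y_k$.

**Step 2.** Test whether
$$\gamma\|Mz_k-My_i\|\le\tfrac12\|z_k-y_i\|\qquad\text{for }i=k-1,\,k.\tag{3}$$
If not, halve $\gamma$ and go to Step 0.

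**Step 3.** Form the inertial vector $h_k=\sigma_k(y_k-y_{k-1})$, where
$$\sigma_k=\frac{500\rho}{\|y_k-y_{k-1}\|}\sqrt{\frac{\rho}{k\gamma\varepsilon}},$$
and $\sigma_k=0$ if $y_k=y_{k-1}$. If $\operatorname{dist}(x,T)\ge\rho/4$ for $T=T(y_k,w_k,0)$ or for $T=T(y_k,w_k,h_k)$, replace $x$ by $P_Tx$ for one such $T$, double $\rho$, and go to Step 0.

**Step 4.** If $k\gamma\|w_k\|>\rho$, halve $\rho$ and go to Step 0. Otherwise increase $k$ by one and go to Step 1.

---

**Remark 3.1:** We have $w_k\in My_k+N_C(y_k)$ for $k\ge1$, so the output is an $\varepsilon$-solution. One iteration costs at most four evaluations of $M$ and one projection onto $C$. The vector $\gamma w_1=x-y_1-\gamma(Mx-My_1)$ is the direction of the classical PCM. Step 1 is the constrained form [8] of the anchored method of Lee and Kim [7].

### 3.2. The averaged cut

**Lemma 3.1:** *Under (C1), every set $T(y,w,h)$ contains $x^*$.*

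**Proof:** Averaging (C1) at $z=y+h$ and $z=y-h$ gives
$$\tfrac12\langle M(y+h)+M(y-h),y-x^*\rangle+\theta\ge\langle Mx^*,y-x^*\rangle\ge0.$$
Since $w-My\in N_C(y)$, we also have $\langle w-My,y-x^*\rangle\ge0$. The sum of the two inequalities is $\langle c,x^*-y\rangle\le\theta$. ■

Within an epoch, $x$, $\rho$ and $\gamma$ are fixed. Write
$$a_k=k\gamma w_k,\qquad b_k=k(u_k-y_k),\qquad d_k=x-y_k,\qquad v_k=y_k-y_{k-1},$$
$$V_k=\tfrac12\|a_k\|^2-\langle a_k,d_k\rangle.$$
The next lemma is the potential estimate of [7, 8], with the monotonicity term retained.

**Lemma 3.2:** *If (3) holds at iteration $k$, then*
$$\|a_k-b_k\|\le\tfrac12\|b_k-a_{k-1}\|,\tag{4}$$
$$V_k\le V_{k-1}-\gamma k(k-1)\langle My_k-My_{k-1},v_k\rangle.\tag{5}$$

**Proof:** Step 1 gives $a_k-b_k=k\gamma(My_k-Mz_k)$ and $b_k-a_{k-1}=k(z_k-y_k)$. This proves (4). Expanding $\|a_k-b_k\|^2\le\|a_{k-1}-b_k\|^2$ yields
$$\tfrac12\|a_k\|^2-\tfrac12\|a_{k-1}\|^2\le\langle a_k-a_{k-1},b_k\rangle.$$
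Moreover,
$$b_k=kd_k-(k-1)d_{k-1}=d_k-(k-1)v_k=d_{k-1}-kv_k.\tag{6}$$
Hence
$$V_k-V_{k-1}\le\langle a_k,b_k-d_k\rangle-\langle a_{k-1},b_k-d_{k-1}\rangle=-\gamma k(k-1)\langle w_k-w_{k-1},v_k\rangle.$$
For $k=1$ the right-hand side vanishes. For $k\ge2$, the monotonicity of $N_C$ gives (5). ■

The following lemma is the key step. Put $\kappa=10^{-7}$.

**Lemma 3.3:** *Under (C1)–(C3), an epoch with $\rho\le\kappa\rho_\varepsilon$ does not end in Step 4.*

**Proof:** Suppose that it ends in Step 4 at iteration $K$. Then for every $1\le k\le K$ we have $\|w_k\|>\varepsilon$, the test (3) holds, and both sets in Step 3 lie at distance less than $\rho/4$ from $x$. In addition, $\|a_k\|\le\rho$ for $k<K$, while $\|a_K\|>\rho$.

The distance bound for $T(y_K,w_K,0)$ gives $\langle a_K,d_K\rangle<\rho\|a_K\|/4$. Thus
$$V_K>\rho^2/4.\tag{7}$$
Since $V_1\le V_0=0$, we have $K\ge2$. Put $N=\rho/(\gamma\varepsilon)$. From $(K-1)\gamma\varepsilon<\|a_{K-1}\|\le\rho$ we get $K-1<N$, and so $K<2N$.

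*First, we bound the iterates.* For $1\le k<K$, inequality (4) gives $\|b_k\|\le2\|a_k\|+\|a_{k-1}\|\le3\rho$. By (6), $kd_k=b_1+\dots+b_k$, so $\|d_k\|\le3\rho$ for these $k$.

Now let $2\le k\le K$. We have
$$y_{k-1}=P_C\big(y_{k-1}+\gamma(w_{k-1}-My_{k-1})\big),\qquad u_k-y_{k-1}=\frac{d_{k-1}}k,\qquad z_k-y_{k-1}=\frac{d_{k-1}-a_{k-1}}k.$$
The nonexpansiveness of $P_C$ and (3) give
$$\|v_k\|\le\frac{\|d_{k-1}\|}k+\gamma\|w_{k-1}\|+\tfrac12\|z_k-y_{k-1}\|\le\frac{3\rho}k+\frac{\rho}{k-1}+\frac{2\rho}k\le\frac{7\rho}k.$$
Then $\|b_k\|\le10\rho$ by (6). Using (4) once more, we obtain
$$\|v_k\|\le\frac{7\rho}k,\qquad\|d_k\|\le7\rho,\qquad\gamma\|w_k\|\le\frac{16\rho}k\qquad(2\le k\le K).\tag{8}$$

*Next, we find a step along which monotonicity fails.* Put
$$q_k=-\gamma\,\frac{\langle My_k-My_{k-1},v_k\rangle}{\|v_k\|^2},$$
with $q_k=0$ if $v_k=0$. If $q_k\le1/(600\sqrt{kN})$ for all $2\le k\le K$, then (5) and (8) imply
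$$V_K\le\frac{49\rho^2}{600\sqrt N}\sum_{k=2}^Kk^{-1/2}\le\frac{49\cdot3}{600}\rho^2<\frac{\rho^2}4.$$
This contradicts (7). We may therefore fix $k\in\{2,\dots,K\}$ such that, with $\lambda=\sqrt{N/k}>1/\sqrt2$,
$$q:=q_k>\frac{\lambda}{600N}.$$

*Finally, we show that the averaged cut at this step is deep.* The inertial vector has length $t=\|h_k\|=500\lambda\rho>350\rho$. Since $\rho\,\omega(\rho)\le\kappa\varepsilon$, we have $\gamma\omega(\rho)\le\kappa/N$. Consequently,
$$\gamma\omega(t)\le500\lambda\gamma\omega(\rho)\le\frac q4,\qquad qt\ge\frac{5\rho}{6k}.\tag{9}$$
Take $J$ from (C3) for the ball $B(y_k,t)$. This ball contains $y_{k-1}$ and $y_k\pm h_k$. With $e=v_k/\|v_k\|$, the definition of $q$ gives $\gamma\langle Je,e\rangle\le-q+\gamma\omega(t)$.

Let $c$ and $\theta$ be given by (2) for $(y_k,w_k,h_k)$. Then
$$\gamma\theta\le\gamma t^2\big(\langle Je,e\rangle+\omega(t)\big)\le-\frac{qt^2}2.$$
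The operator $J$ cancels from the second difference $c-w_k$, so $\|c-w_k\|\le t\omega(t)$. By (8) and (9),
$$\gamma\|c\|\le\frac{16\rho}k+\frac{qt}4\le20qt.$$
The set $T=T(y_k,w_k,h_k)$ is nonempty by Lemma 3.1, and $\theta<0$. Hence $c\ne0$, and
$$\operatorname{dist}(x,T)\ge\frac{-\theta}{\|c\|}-\|d_k\|\ge\frac t{40}-7\rho>\rho.$$
The epoch would thus have ended in Step 3, a contradiction. ■

### 3.3. The complexity bound

**Theorem 3.1:** *Assume (C1)–(C3), with $L$ enlarged if necessary so that $L\gamma_0\ge1$. Let $D\ge\|x_0-x^*\|$. Then Algorithm 3.1 returns an $\varepsilon$-solution, and the number of evaluations of $M$ and projections onto $C$ is*
$$\lesssim L\gamma_0+\frac{LD}\varepsilon+\frac{LD^2}{\varepsilon\rho_\varepsilon}.$$

**Proof:** By Steps 1 and 4, an epoch has at most $1+\rho/(\gamma\varepsilon)$ iterations. The step size is halved only when $\gamma>1/(2L)$, so $1/\gamma\le4L$ throughout.

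Consider any finite initial sequence of epochs. Let $S_3$ and $S_4$ be the sums of the radii $\rho$ of those that end in Step 3 and Step 4, respectively.

By (1) and Lemma 3.1, an epoch ending in Step 3 decreases $\|x-x^*\|^2$ by at least $\rho^2/16$. No other epoch changes $x$. Thus the squared radii of these epochs sum to at most $16D^2$. In particular, each of them has $\rho\le4D$, and every epoch has
$$\rho\le\bar\rho:=\max\{\gamma_0\varepsilon,8D\}.$$

By Lemma 3.3, a radius is halved only if it exceeds $\kappa\rho_\varepsilon$. The epochs with $\rho\le\kappa\rho_\varepsilon/2$ therefore form an initial segment in which $\rho$ never decreases. They contribute to $S_3$ a geometric sum of at most $8D$. The remaining epochs contribute at most $16D^2/(\kappa\rho_\varepsilon/2)$. Also, the final radius equals $\gamma_0\varepsilon+S_3-S_4/2$ and is positive. Hence
$$S_3\le8D+\frac{32D^2}{\kappa\rho_\varepsilon},\qquad S_4\le2\gamma_0\varepsilon+2S_3.$$

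Every radius is at least $\min\{\gamma_0\varepsilon,\kappa\rho_\varepsilon/2\}\ge\kappa\varepsilon/(2L)$. So each epoch has $\lesssim L\rho/\varepsilon$ iterations. The epochs ending in Steps 1, 3 or 4 thus have $\lesssim L(\bar\rho+S_3+S_4)/\varepsilon$ iterations in total.

At most $\log_2(4L\gamma_0)$ epochs end in Step 2, and their values of $1/\gamma$ sum to at most $4L$. They contribute at most $\log_2(4L\gamma_0)+4L\bar\rho/\varepsilon$ iterations.

Adding these estimates gives the asserted bound for every finite initial sequence of epochs. In particular, the algorithm stops. ■

**Corollary 3.1:** *Assume (C1) and (C2), and let $M$ be Fréchet differentiable. If $M'$ is uniformly continuous on $\mathcal H$, Algorithm 3.1 uses $o(\varepsilon^{-2})$ evaluations as $\varepsilon\to0$. If $\|M'(x)-M'(y)\|\le\Lambda\|x-y\|^\nu$ with $\Lambda>0$ and $0<\nu\le1$, then, in the notation of Theorem 3.1, it uses*
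$$\lesssim L\gamma_0+\frac{LD}\varepsilon+L\Lambda^{\frac1{1+\nu}}D^2\,\varepsilon^{-\frac{2+\nu}{1+\nu}}$$
*evaluations.*

**Proof:** In the first case, the modulus of continuity of $M'$ has a positive concave majorant tending to zero at zero. So (C3) holds with $\omega(0+)=0$, and $1/(\varepsilon\rho_\varepsilon)=\omega(\rho_\varepsilon)/\varepsilon^2=o(\varepsilon^{-2})$. In the second case, take $\omega(t)=\min\{L,\Lambda t^\nu\}$. Then $\rho_\varepsilon\ge(\varepsilon/\Lambda)^{1/(1+\nu)}$. ■

**Remark 3.2:** With $\omega\equiv L$, Theorem 3.1 recovers the classical order $L^2D^2/\varepsilon^2$. If $M$ is monotone, then (5) excludes (7), so no epoch ends in Step 4. In that case $S_3\le8D$, and the same algorithm attains the order $LD/\varepsilon$ of [6–8].

## 4. Lower bounds

Our examples alternate nonlinear links with long linear chains, and each link acts on an end third of a chain. This layout is close to the one used by Sun and Hong [16] for decentralized minimization. Here the chains are skew-symmetric, and the links must preserve the Minty condition.

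Fix integers $m,l,d\ge1$. For $1\le j\le m$ and $1\le i<3l$, take orthogonal $d\times d$ matrices $Q_{j,i}$ and unit vectors $v_{j,1}\in\mathbb R^d$. Put $v_{j,i+1}=Q_{j,i}v_{j,i}$. For $\xi=(\xi_{j,i})\in(\mathbb R^d)^{m\times3l}$, define
$$(\Delta\xi)_{j,i}=l(\xi_{j,i+1}-Q_{j,i}\xi_{j,i})\qquad(1\le i<3l).$$
Then $\|\Delta\|\le2l$.

Let $o_j$ have the entries $l^{-1/2}v_{j,i}$ in row $j$ and zeros elsewhere. Let $e_j$ and $f_j$ be its restrictions to $i\le l$ and to $i>2l$. The vectors $e_j,f_j$ form an orthonormal system, $\|o_j\|^2=3$, and $\Delta o_j=0$. Write
$$p_j=\langle e_j,\xi\rangle,\qquad r_j=\langle f_j,\xi\rangle,\qquad r_0=1,\qquad\xi^*=\sum_jo_j.$$
At $\xi^*$, all $p_j$ and $r_j$ equal $1$.

**Lemma 4.1:** *For all $\xi$, $\eta$, all real numbers $A_i,B_i$, and all $j$,*
$$|r_j-p_j|\le2\|\Delta\xi\|,\qquad|A_j+B_j|\le2\Big\|\Delta^*\eta+\sum_i(A_ie_i+B_if_i)\Big\|,\qquad\|\eta\|\le3\|\Delta^*\eta\|.$$

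**Proof:** The numbers $\alpha_i=\langle v_{j,i},\xi_{j,i}\rangle$ satisfy $|\alpha_{i+1}-\alpha_i|\le\|(\Delta\xi)_{j,i}\|/l$. Hence $|\alpha_{i+2l}-\alpha_i|\le\sqrt{2/l}\,\|\Delta\xi\|$. Summing over $i\le l$ and dividing by $\sqrt l$ gives the first inequality.

The second follows by taking the inner product with $o_j$.

For the third, put $\eta_{j,0}=0$. Then $(\Delta^*\eta)_{j,i}=l(\eta_{j,i-1}-Q_{j,i}^{\mathsf T}\eta_{j,i})$ for $i<3l$. Therefore $\|\eta_{j,i}\|^2\le(3/l)\sum_{i'}\|(\Delta^*\eta)_{j,i'}\|^2$, and we sum over $i$ and $j$. ■

### 4.1. Optimality for every modulus

**Theorem 4.1:** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $L,D,\varepsilon>0$, and let $\omega\le L$ be a modulus with $\rho_\varepsilon\le c_0D$. Consider a randomized method, defined in every finite dimension, that makes at most*
$$c_0\frac{LD^2}{\varepsilon\rho_\varepsilon}$$
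*evaluations. Then there is a $C^\infty$ saddle operator $M$ on a Euclidean space such that:*

1. *$M$ is $L$-Lipschitz continuous, and $\|M'(x)-M'(y)\|\le\omega(\|x-y\|)$ for $x\ne y$;*
2. *$M$ has a Minty point of norm at most $D$;*
3. *with probability at least $9/10$, the output $x$ of the method satisfies $\|Mx\|>\varepsilon$.*

**Proof:** *First, we construct the operator.* Fix an even $C^\infty$ function $\beta$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,1/2]$ and vanishes on $[3/4,\infty)$. Put
$$G(a,b)=\int_0^{|b|}\big(1-\beta(s/3)\big)\,ds-\frac{\beta(a)}{1+b^2}.$$
This function is smooth, its derivatives of orders one to three are bounded, and $-1\le G\le|b|$. It has three further properties:

- **(G1)** $a\,\partial_1G\ge0$ and $b\,\partial_2G\ge0$ everywhere.
- **(G2)** $G$ and $\nabla G$ vanish when $|a+1|\le1/4$ and $|b+1|\le1/4$.
- **(G3)** $|\partial_2G|\ge1/10$ when $|a|\le1/2$ and $|b|\ge1/4$.

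For (G3), note that $2|b|/(1+b^2)^2\ge1/10$ for $1/4\le|b|\le9/4$, and that the integrand equals $1$ for $s\ge9/4$.

Define
$$\Psi(\xi)=\sum_{j=1}^mG(r_{j-1}-1,p_j-1),\qquad\chi(\xi)=\beta\Big(\frac{\|\xi\|}{8\sqrt m}\Big),\qquad g=\chi\Psi+\tfrac12(1-\chi)\|\xi\|^2.$$
Let $F$ be the saddle operator of $g(\xi)+\langle\eta,\Delta\xi\rangle$, that is,
$$F(\xi,\eta)=(\nabla g(\xi)+\Delta^*\eta,\,-\Delta\xi).$$

The terms of $\Psi$ depend on mutually orthogonal groups of coordinates. Hence $\|\nabla\Psi\|\lesssim\sqrt m$, and the second and third derivatives of $\Psi$ have norm $\lesssim1$. On the support of $\chi$ we have $|\Psi|+\|\xi\|^2\lesssim m$, and $\|\chi^{(i)}\|\lesssim m^{-i/2}$ for $i\le3$. By the product rule, there is an absolute constant $\Gamma\ge1$ such that
$$\|F'(x)\|\le\Gamma l,\qquad\|F'(x)-F'(y)\|\le\Gamma\min\{1,\|x-y\|\}.\tag{10}$$

For $\|\xi\|\ge4\sqrt m$, we have $\Psi\le\sqrt m\|\xi\|+m\le\|\xi\|^2/2$ and $\|\xi^*\|\le\|\xi\|/2$. Since $\nabla\chi$ is a nonpositive multiple of $\xi$, it follows that
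$$\nabla g=\chi\nabla\Psi+\mu\xi,\qquad1-\chi\le\mu\lesssim1,$$
where the scalar $\mu=\mu(\xi)$ vanishes for $\|\xi\|\le4\sqrt m$.

Write $\nabla\Psi=\sum_j(A_je_j+B_jf_j)$. By (G1), $A_j(p_j-1)\ge0$ and $B_j(r_j-1)\ge0$. Using $\Delta\xi^*=0$, we get
$$\langle F(\xi,\eta),(\xi-\xi^*,\eta)\rangle=\langle\nabla g,\xi-\xi^*\rangle\ge\tfrac12\mu\|\xi\|^2\ge0.\tag{11}$$
Thus $(\xi^*,0)$ is a Minty point, of norm $\sqrt{3m}$.

*Next, we show that there is an absolute constant $\delta\in(0,1)$ such that*
$$\|F(\xi,\eta)\|\le\delta\quad\Longrightarrow\quad\|\xi\|\le6\sqrt m\ \text{ and }\ r_m\ge\tfrac12.\tag{12}$$
Let $\|F(\xi,\eta)\|\le\delta$. If $\|\xi\|\ge4\sqrt m$, Lemma 4.1 gives $\|\eta\|\le3(\delta+\|\nabla g\|)\lesssim\|\xi\|$. Then (11) gives $\mu\|\xi\|\lesssim\delta$, and therefore
$$\|\nabla g-\nabla\Psi\|\le\mu(\|\nabla\Psi\|+\|\xi\|)\lesssim\delta.$$
If $\|\xi\|\le4\sqrt m$, then $\mu=0$ and $\nabla g=\nabla\Psi$.

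For small $\delta$, we thus have $\mu<1$ in both cases. So $\chi>0$ and $\|\xi\|\le6\sqrt m$. Moreover, $\|\Delta\xi\|$ and $\|\Delta^*\eta+\nabla\Psi\|$ are at most $1/25$. By Lemma 4.1,
$$|r_j-p_j|\le\tfrac2{25},\qquad|A_j+B_j|\le\tfrac2{25}.$$
Suppose that $|r_{j-1}-1|\le1/2$. If $|p_j-1|\ge1/4$, then $r_j-1$ and $p_j-1$ have the same sign. By (G1) and (G3), $|A_j+B_j|\ge|A_j|\ge1/10$, which is impossible. Hence $|p_j-1|<1/4$ and $|r_j-1|\le1/2$. Induction from $r_0=1$ proves (12).

*We now hide the chains.* The argument combines pointer chasing [17] with the usual conditioning of a random matrix on adaptive matrix-vector products (compare [18]). Choose all $v_{j,1}$ uniformly on the sphere and all $Q_{j,i}$ from Haar measure, independently.

List the vectors $v_{j,i}$ lexicographically and divide the list into consecutive *packets*:

- The first $l$ vectors of row $1$ form the first packet.
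- Each $v_{j,i}$ with $l<i\le2l$ is a packet by itself.
- For $j<m$, the last $l$ vectors of row $j$ and the first $l$ vectors of row $j+1$ form one packet.
- The last $l$ vectors of row $m$ form the last packet.

Each term of $\Psi$ involves exactly one packet.

Consider a game in which the first packet is known initially. In each round, a player submits one vector for each matrix $Q_{j,i}$, all at once. The player receives their images under $Q_{j,i}$ in odd rounds, and under $Q_{j,i}^{\mathsf T}$ in even rounds. At the end of each round, the next packet is disclosed. The last packet is still hidden after $ml$ rounds.

The information about a matrix $Q$ is always its restriction to a known subspace $V$. By linearity, we may assume that each submitted vector is a unit vector orthogonal to $V$ in odd rounds, and to $QV$ in even rounds. Each observation constrains a single matrix or a single $v_{j,1}$. So, conditionally on the history, these objects remain independent, and each matrix is uniform among the orthogonal extensions of its known restriction.

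We claim the following for $t\le ml+1$ and $d\ge4(ml+1)$. If $v=v_{j,i}$ is hidden at the start of round $t$, and $u$ is a unit vector determined by the history at that moment, then
$$\mathbb E\langle u,v\rangle^2\le C_t/d,\tag{13}$$
where $C_t$ depends only on $t$.

We use induction on $t$. If $i=1$, then $v$ is independent of the history and the expectation equals $1/d$. Otherwise write $v=Qv'$, where $Q=Q_{j,i-1}$ and $v'=v_{j,i-1}$. The vector $v$ is disclosed at most one round after $v'$. Hence both were hidden at the start of every round before $t$.

The known subspace $V$ of $Q$ has an orthonormal basis consisting of one vector from each earlier round. That vector is $u'$ or $Q^{\mathsf T}u'$, where $u'$ was submitted in the round. Since $\langle Q^{\mathsf T}u',v'\rangle=\langle u',v\rangle$, the induction hypothesis gives
$$\mathbb E\|P_Vv'\|^2\le\sum_{s<t}C_s/d.$$
Given the history and $v'$, the vector $QP_{V^\perp}v'$ is uniform on a sphere of radius at most $1$ in $(QV)^\perp$. Thus
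$$\mathbb E\langle u,v\rangle^2\le2\,\mathbb E\|P_Vv'\|^2+\frac2{d-t},$$
which proves (13).

Fix the seed of a method that makes at most $ml/2$ evaluations. The player simulates a query $(\xi,\eta)$ in two rounds, which supply $\Delta\xi$ and $\Delta^*\eta$. In computing $\nabla g$, the player omits the terms of $\Psi$ whose packets were hidden when the query was made.

The simulated answer is exact if $\|\xi\|\ge6\sqrt m$. By (G2), it is also exact if all $p_j$ and $r_j$ belonging to hidden packets have absolute value at most $1/4$. By (13), with probability tending to one as $d\to\infty$, all answers are exact and the output satisfies $\|\xi\|>6\sqrt m$ or $r_m<1/2$. This convergence is uniform over methods and seeds.

Take $d$ large. By (12) and Fubini's theorem, some fixed choice of the vectors and matrices makes $\|F\|>\delta$ at the output with probability at least $9/10$.

*Finally, we rescale.* Put
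$$\varrho=\frac{\Gamma\rho_\varepsilon}\delta,\qquad l=\Big\lfloor\frac{L\rho_\varepsilon}\varepsilon\Big\rfloor\ge1,\qquad m=\Big\lfloor\frac{D^2}{3\varrho^2}\Big\rfloor,\qquad Mx=\frac\varepsilon\delta F\Big(\frac x\varrho\Big).$$
For small $c_0$, we have $m\ge1$ and $ml/2\ge c_0LD^2/(\varepsilon\rho_\varepsilon)$. The Minty point has norm $\varrho\sqrt{3m}\le D$. By (10), $\|M'\|\le\varepsilon l/\rho_\varepsilon\le L$, and
$$\|M'(x)-M'(y)\|\le\omega(\rho_\varepsilon)\min\Big\{1,\frac{\|x-y\|}{\rho_\varepsilon}\Big\}\le\omega(\|x-y\|).$$
Since $\|Mx\|>\varepsilon$ exactly when $\|F(x/\varrho)\|>\delta$, all three assertions follow. ■

### 4.2. Higher smoothness does not help deterministic methods

By Corollary 3.1 and Theorem 4.1, the optimal exponent decreases from $2$ to $3/2$ as the Hölder exponent of $M'$ increases from $0$ to $1$. For deterministic methods it decreases no further.

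**Theorem 4.2:** *There are constants $\Gamma_1,\Gamma_2,\dots$ with the following property. For every $0<\varepsilon\le1/800$ and every deterministic method on $\ell^2$, there is a $C^\infty$ mapping $M:\ell^2\to\ell^2$ such that:*

1. *$\sup_x\|M^{(i)}(x)\|\le\Gamma_i$ for all $i\ge1$, and $M$ is a polynomial of degree at most two on $B(0,2)$;*
2. *$M$ has a Minty point of norm at most $1$;*
3. *every point $x$ produced after at most $\lfloor(800\varepsilon)^{-1/2}\rfloor^3$ evaluations satisfies $\|Mx\|>\varepsilon$.*

**Proof:** Take $l=\lfloor(800\varepsilon)^{-1/2}\rfloor$, $m=l^2$, $d=1$ and $Q_{j,i}=v_{j,1}=1$. With an additional variable $s\in\mathbb R^m$, define the quadratic mapping
$$F(\xi,\eta,s)=\Big(\Delta^*\eta+\sum_jr_{j-1}s_je_j,\ \ -\Delta\xi,\ \ \big(s_j-r_{j-1}(p_j-1)\big)_{j=1}^m\Big).$$
The coupling terms cancel in the Minty inequality:
$$\langle F(\xi,\eta,s),(\xi-\xi^*,\eta,s)\rangle=\|s\|^2\ge0.$$

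Suppose that $\|F\|\le1/25$ and $r_{j-1}\ge1/2$. Lemma 4.1 gives $|r_{j-1}s_j|\le2/25$, so $|s_j|\le4/25$. The last component of $F$ then gives $|p_j-1|\le10/25$, and Lemma 4.1 gives $|r_j-1|\le12/25$. By induction, $r_m\ge1/2$. Thus $\|F\|>1/25$ wherever $r_m=0$.

For $1\le j\le m$ and $1\le i\le l$, let $E_{(j-1)l+i}$ be spanned by all coordinates of $(\xi,\eta,s)$ in the rows before $j$, the coordinate $s_j$, and the first $l+i$ coordinates of $\xi$ and of $\eta$ in row $j$. On this subspace $r_j=0$, so $F$ vanishes in all later rows. Within row $j$, it extends the support by at most one index. Hence Lemma 2.1 applies with $n=ml=l^3$, and $r_m=0$ on $E_n$.

For a linear isometry $U$ into $\ell^2$, put
$$Wx=(2l)^{-2}\,UF(2l\,U^*x).$$
The mapping $W$ has a Minty point $x^*$ of norm $\sqrt{3m}/(2l)<1$. It satisfies $\|Wx\|>1/(100l^2)\ge8\varepsilon$ whenever $U^*x\in E_n$. Moreover, $\|F(0)\|=1$, $\|F'(0)\|\lesssim l$ and $\|F''\|\lesssim1$. So $W(0)$, $W'(0)$ and $W''$ have norm $\lesssim1$.

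With $\beta$ as above and $\chi(x)=\beta(\|x\|/4)$, define
$$Mx=\chi(x)Wx+(1-\chi(x))x.$$
Then $M=W$ on $B(0,2)$, and $Mx=x$ outside $B(0,3)$. The product rule gives assertion 1.

Where $\chi<1$ we have $\|x\|\ge2\ge2\|x^*\|$. Thus, for all $x$,
$$\langle Mx,x-x^*\rangle\ge\tfrac12(1-\chi)\|x\|^2\ge0.$$
This proves assertion 2, and also gives $(1-\chi)\|x\|\le3\|Mx\|$. Consequently, $\|Mx\|\le\varepsilon$ implies $\chi\ge1/2$ and $\|Wx\|\le8\varepsilon$.

One evaluation of $W$ determines the value of $M$ at the same point. Choosing $U$ by Lemma 2.1 therefore proves assertion 3. ■

### 4.3. The Minty condition on the feasible set is not enough

The inertial points in Algorithm 3.1 may leave $C$, which is why (C1) is imposed on $\mathcal H$. The next result shows that some such assumption is needed. A similar barrier for constrained nonconvex minimization appears in [19].

**Proposition 4.1:** *Let $n=\lfloor(LD/(2\varepsilon))^2\rfloor\ge1$. Consider a deterministic method on $\ell^2$ that accesses the problem only through $M$ and $P_C$. There are a polytope $C$, an affine $L$-Lipschitz mapping $M$ and a point $x^*\in C$, with $\|x^*\|\le D$ and $\langle My,y-x^*\rangle\ge0$ on $C$, for which fewer than $n$ calls do not produce an $\varepsilon$-solution.*

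**Proof:** Put $a=2\varepsilon/L$, $C_0=[0,a]^n$ and $F(y)_i=-Ly_{i-1}$, with the convention $y_0=a$. All coordinates of $F$ are nonpositive on $C_0$. So the Minty inequality holds on $C_0$ for the point $(a,\dots,a)$, whose norm is at most $D$.

Let $y\in C_0$ with $y_n=0$, and let $i$ be the first index with $y_i<a$. Then every element of $F(y)+N_{C_0}(y)$ has $i$th coordinate at most $-2\varepsilon$.

Both $F$ and $P_{C_0}$ map the span of the first $i$ coordinates into the span of the first $i+1$. Apply Lemma 2.1 with $n-1$ calls, and take $M=UFU^*$ and $C=UC_0$. The result follows because $P_C=UP_{C_0}U^*$ and $U^*N_C(Uy)=N_{C_0}(y)$. ■

## 5. Applications to minimax problems

Consider the problem $\min_\xi\max_\eta\Phi(\xi,\eta)$ on a product of Hilbert spaces, with no convexity or concavity assumed. Let $\mathcal P(L,\Lambda,D)$ be the class of functions $\Phi$, in any dimension, whose gradient is $L$-Lipschitz continuous, whose Hessian is $\Lambda$-Lipschitz continuous, and whose saddle operator has a Minty point of norm at most $D$.

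**Corollary 5.1:** *Let $0<\varepsilon\le\min\{L^2/\Lambda,\ c_0^2\Lambda D^2\}$. On $\mathcal P(L,\Lambda,D)$, the worst-case number of gradient evaluations needed to find a point with $\|\nabla\Phi\|\le\varepsilon$ is, up to absolute constant factors,*
$$\frac{L\sqrt\Lambda\,D^2}{\varepsilon^{3/2}}.$$
*This holds both for deterministic methods and for randomized methods that succeed with probability at least $1/2$.*

**Proof:** The saddle operator differs from $\nabla\Phi$ by a linear isometry, so it has the same norm and the same smoothness constants. For $\omega(t)=\min\{L,\Lambda t\}$, the restrictions on $\varepsilon$ give $\rho_\varepsilon=\sqrt{\varepsilon/\Lambda}\le c_0D$. Theorem 4.1 gives the lower bound.

For the upper bound, apply Theorem 3.1 with $x_0=0$ and $\gamma_0=1/L$. Its last term dominates, because $LD/\varepsilon\ge D/\rho_\varepsilon\ge1$. ■

**Remark 5.1:** The functions in the lower bound are linear in $\eta$. So the complexity is unchanged if $\Phi$ is also assumed to be concave in the maximizing variable.

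## 6. Conclusions

For Lipschitz star-monotone operators with a uniformly continuous derivative, inertial points provably accelerate projection and contraction when they are used in symmetric pairs to build cuts. For small $\varepsilon$, the optimal dimension-free complexity is of order $LD^2/(\varepsilon\rho_\varepsilon)$, which is of order $\varepsilon^{-3/2}$ for a Lipschitz derivative.

These results concern the residual, and no convergence of the iterates is claimed. The absolute constants are large, and we make no claim about numerical performance. The lower bounds are not asserted for the smaller class of pseudomonotone operators. We leave open whether Theorem 4.2 extends to randomized methods or to saddle operators.
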